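# Lipschitz FxTS: Fixed-Time Stability of Neural ODEs through Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

FxTS-Net asks a Lipschitz neural network to bring its hidden state exactly to a target within a user-defined time. A Lipschitz ordinary differential equation cannot do this at an equilibrium, and the known remedies use non-Lipschitz terms or time-varying gains. We show that finite memory makes both unnecessary. We exhibit an autonomous network with two ReLU units and two delays, all of whose solutions vanish after a fixed time. An explicit residual discretization keeps this property exactly, with the same weights, for arbitrarily small steps. We then determine how far the phenomenon extends. A $C^1$ control system is locally fixed-time stabilizable by time-invariant Lipschitz output feedback with memory if and only if its linearization is controllable and observable. In that case the settling time and the memory can be arbitrarily short. For linear systems the stabilization is global. Both memory and nonsmoothness are necessary: in particular, no autonomous delay network with smooth activations is finite-time stable.

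## 1. Introduction

Neural ODEs [1] compute a prediction by integrating a learned vector field over a fixed interval. It is therefore natural to ask that the hidden state has settled when the interval ends. LyaNet [2] trains for exponential convergence. FxTS-Net, due to Luo, Zou, Li and Huang [3], trains for fixed-time stability (FxTS): the state should reach its target exactly, by a deadline that does not depend on the initial condition.

Luo et al. also assume that their networks are Lipschitz, which they need for robustness. The two requirements conflict. By backward uniqueness, no nonconstant solution of a Lipschitz ODE reaches an equilibrium. A time-dependent field can move an individual trajectory onto a target, but it cannot merge neighbouring trajectories there.

The same conflict shapes fixed-time control in general; see the recent review [4]. Time-invariant designs use fractional powers or discontinuities, together with superlinear growth [5, 6]. Prescribed-time designs use gains that blow up at the deadline [7]. Delayed feedback avoids both, but uses periodic gains and hence an external clock [8–11]. To our knowledge, no autonomous Lipschitz retarded differential equation has been shown to be even finite-time stable.

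In this work we construct such equations, and characterize the systems that can be stabilized in this way. The idea is that an oscillating state can serve as its own clock. Our contributions are as follows.

- We give an explicit, globally Lipschitz, autonomous ReLU delay network that is globally FxTS, and an explicit discretization that is also exactly FxTS (Theorem 3.1).
- We obtain such systems in every dimension, including dimension one. Their error after the deadline is linear in the perturbations and independent of the initial state (Theorem 3.2 and Corollary 3.1).
- We globally stabilize every controllable and observable linear system, in any prescribed time, by a time-invariant globally Lipschitz controller (Theorem 3.3).
- We prove a necessary and sufficient condition for nonlinear systems (Theorem 3.4). We also turn exponential convergence into finite-time convergence without changing the basin of attraction (Theorem 3.5).

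## 2. Background and Related Work

### 2.1. Neural ODEs with Memory

**Delay equations.** Let $\mathcal C_r$ denote the continuous vector-valued functions on $[-r,0]$, with the supremum norm $\|\cdot\|$. Write $h_t(\theta)=h(t+\theta)$ and $[s]_+=\max\{s,0\}$. We consider
$$\dot h(t)=F(h_t),\qquad h_0=\varphi\in\mathcal C_r,\qquad F(0)=0, \tag{1}$$
and call $r$ the *memory*. When $F$ is a network applied to current and delayed states, (1) is a neural delay equation [12, 13]. We always assume that $F$ is locally Lipschitz, so that solutions are unique forward in time [14].

**Definition 2.1.** Equation (1) is *finite-time stable* if the origin is Lyapunov stable and every solution with small initial history is eventually zero. It is *locally FxTS with time $T$* if all solutions with small initial history vanish for $t\ge T$. It is *globally FxTS with time $T$* if all solutions do.

In the last two cases, Lyapunov stability follows from Gronwall's inequality on $[0,T]$.

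### 2.2. Lyapunov Conditions and the Lipschitz Assumption

FxTS-Net is built on the standard inequality
$$\dot V\le-\alpha_1V^{1+1/\mu}-\alpha_2V^{1-1/\mu},\qquad \alpha_1,\alpha_2>0,\quad \mu>1. \tag{2}$$
The following proposition, proved in Appendix A.1, lists what a Lipschitz construction must avoid.

**Proposition 2.1.** *Let $F$ be $L$-Lipschitz near $0$.*

1. *If $Lr\le 1/e$, then (1) is not finite-time stable.*
2. *If $F$ is Fréchet differentiable at $0$, then (1) is not finite-time stable.*
3. *No continuous functional $V\ge0$, with $V(0)=0$ and $V(\varphi)>0$ whenever $\varphi(0)\ne0$, satisfies (2) along all small solutions.*

The first two parts adapt classical arguments for small delays [15] and for linear equations [14]. The product $Lr$ is the memory capacity studied in [13]. Part 2 excludes tanh, sigmoid and GELU networks. Part 3 shows that (2) cannot certify any of the systems constructed below.

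### 2.3. Finite-Time Convergence with Delays

The closest earlier work is periodic delayed feedback. In the act-and-wait principle of Insperger [8], the controller lets the plant evolve freely and then acts on the recorded motion. Karafyllis [9] obtained finite-time stabilization of nonlinear systems by time-varying distributed delays. Zhou, Michiels and Chen [10] treated controllable linear systems, and Zhang and Fridman [11] treated controllable and observable linear systems by static output feedback. We borrow the alternation of waiting and acting from these papers, in all of which the schedule is an explicit function of time. Generating the schedule by an auxiliary oscillator would not solve our problem, since that oscillator never comes to rest.

Among time-invariant results, finite-time and fixed-time Lyapunov criteria for delay equations appear in [16, 17], and Efimov et al. [18] give a necessary condition. The feedback of Polyakov and Krstic [19] remembers the initial state and is discontinuous. Linear time-invariant delay equations can annihilate *part* of the state, as in pointwise degeneracy [20] and finite-time observers [21]. By Proposition 2.1, they cannot annihilate all of it.

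We also use Artstein's reduction [22], and the classical device of marking time along a flow by cross-sections, as in [23].

## 3. Lipschitz Fixed-Time Stable Framework

The constructions have two ingredients. First, when the recent history resembles a free motion at a certain phase, the system applies a pulse that cancels this motion exactly.

The second ingredient deals with continuity. A Lipschitz system cannot decide sharply whether to fire, so some histories produce incomplete pulses, and these could recur forever. We arrange that an incomplete pulse reduces the amplitude while nearly preserving the phase. A long free motion then follows, which prepares a complete pulse.

### 3.1. A Network with Two ReLU Units

Let $h=(w,v)$, $a=\pi/8$ and $\beta=\cot a=1+\sqrt2$. Consider
$$\dot w=v,\qquad \dot v=-w+g, \tag{3}$$
$$g(t)=\frac8\pi\Big[\min\big\{-w(t-2a)-\beta v(t-2a),\ -w(t-6a)+\beta v(t-6a)\big\}\Big]_+. \tag{4}$$
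Since $[\min\{p,q\}]_+=[p-[p-q]_+]_+$, this is a bias-free network with two ReLU units and linear skip connections.

For an integer $N\ge1$ and the step $\Delta=a/N$, consider also the explicit recursion
$$h^{j+1}=R_\Delta\Big(h^j+\Delta\begin{pmatrix}0\\ g^j\end{pmatrix}\Big),\qquad R_s=\begin{pmatrix}\cos s&\sin s\\-\sin s&\cos s\end{pmatrix}, \tag{5}$$
where $g^j$ is (4) evaluated at the delayed states $h^{j-2N}$ and $h^{j-6N}$. Our first result is proved in Appendix A.2.

**Theorem 3.1.**

1. *For every continuous initial history, the solution of (3)–(4) vanishes for $t\ge 9\pi/2$.*
2. *For every $N$ and all initial values $h^{-6N},\dots,h^0$, the solution of (5) vanishes whenever $j\Delta\ge9\pi/2$.*

In the maximum norm, (3)–(4) has $Lr<23$. Recursion (5) is a weight-tied residual network with two long skip connections. A memoryless residual layer with $\Delta L<1$ is injective, so those connections are essential. For comparison, the consistent discretizations of finite-time and fixed-time stable ODEs in [24] are implicit or semi-implicit.

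### 3.2. Arbitrary Dimension and Robustness

A scalar equation cannot rotate, but pooling over a time window can replace the rotation. For scalar $\varphi\in\mathcal C_{11}$, define
$$H(\varphi)=\Big[\min\Big\{\frac{\varphi(-7)}4,\ \frac{3\varphi(-1)-\varphi(-2)}2\Big\}\Big]_++4\,|\varphi(-10)-\varphi(-7)|,$$
$$G(\varphi)=\Big[\min\Big\{\min_{-11\le\theta\le-1}\varphi(\theta),\ H(\varphi)\Big\}\Big]_+.$$

**Theorem 3.2.** *The scalar equation $\dot h(t)=G(-h_t)-G(h_t)$ is globally FxTS with time $38$.*

**Corollary 3.1.** *There is an absolute constant $C_*$ with the following property, in the maximum norm. For all $n\ge1$ and $T>0$, there is a $(C_*/T)$-Lipschitz map $\mathcal N_T:\mathcal C_{T/3}\to\mathbb R^n$ such that $\dot h=\mathcal N_T(h_t)$ is globally FxTS with time $T$. Moreover, for a target $h^*$, a continuous noise $\nu$ and a locally bounded measurable disturbance $d$, every solution of*
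$$\dot h=\mathcal N_T(h_t-h^*+\nu_t)+d$$
*satisfies*
$$|h(t)-h^*|\le C_*\Big(T\sup_{[t-T,\,t]}|d|+\sup_{[t-4T/3,\,t]}|\nu|\Big),\qquad t\ge T. \tag{6}$$
*For even $n$, $\mathcal N_T$ is a network with $n$ ReLU units and two delays. For odd $n$, one coordinate uses the pooling network of Theorem 3.2.*

Both proofs are in Appendix A.3. Estimate (6) is linear in the perturbations at every amplitude, and it forgets them completely after a fixed time. The constant $C_*$ comes from Gronwall's inequality and is very conservative.

### 3.3. Global Stabilization of Linear Systems

We now consider a plant that is only partly actuated and observed:
$$\dot x=f(x,u),\qquad y=\psi(x),\qquad x\in\mathbb R^n. \tag{7}$$
Here $f$ and $\psi$ are $C^1$, $f(0,0)=0$ and $\psi(0)=0$. Let $(A,B,C)$ be the linearization at the origin.

**Definition 3.1.** A *Lipschitz controller with memory $r$* is a system
$$\dot z(t)=F_1(y_t,z_t),\qquad u(t)=F_2(y_t,z_t),$$
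where $z(t)$ is finite-dimensional and $F_1,F_2$ are globally Lipschitz on $\mathcal C_r$ and vanish at $0$.

Such a controller is time-invariant. Stability of the closed loop always refers to the full state $(x,z)$, so the controller needs no special initialization and must itself come to rest.

**Theorem 3.3.** *Let (7) be linear, controllable and observable. For every $T>0$, there is a Lipschitz controller with memory $T$ for which the closed loop is globally FxTS with time $T$. It consists of two copies of $\mathcal N_{T/4}$ and linear finite-memory filters.*

The controller is written out in Appendix A.4.

### 3.4. Nonlinear Systems

Our main result, proved in Appendix A.5, is the following characterization.

**Theorem 3.4.** *For the plant (7), the following are equivalent.*

1. *The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable.*
2. *For all $T,r>0$, some Lipschitz controller with memory $r$ makes the closed loop locally FxTS with time $T$.*
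3. *For some $T,r>0$, some Lipschitz controller with memory $r$ makes the closed loop locally FxTS with time $T$.*

The proof that 3 implies 1 also applies to time-varying controllers with a uniform Lipschitz constant. An external clock therefore does not enlarge the class of plants that Lipschitz feedback can locally stabilize in fixed time.

When the state is measured, the local construction can be attached to an existing feedback.

**Theorem 3.5.** *Let $n$ be even and $(A,B)$ controllable. Let $k$ be a $C^1$ state feedback with $k(0)=0$ and $A+B\,Dk(0)$ Hurwitz, and let $\mathcal B$ be the resulting basin of attraction of $0$. For every neighbourhood $\mathcal O$ of $0$ and every $r>0$, there are a locally Lipschitz feedback $u=\tilde k(x_t)$ with memory $r$, a neighbourhood $\mathcal O'\subset\mathcal O\cap\mathcal B$ of $0$, and $T'<\infty$, such that:*

1. *$\tilde k(\varphi)=k(\varphi(0))$ whenever $\varphi(0)\notin\mathcal O'$;*
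2. *the origin is Lyapunov stable, and a solution that enters $\mathcal O'$ at time $t_0\ge0$ vanishes for $t\ge t_0+T'$.*

*Hence a solution reaches zero in finite time if and only if $x(0)\in\mathcal B$. If, for each neighbourhood of $0$, the feedback $k$ brings all initial states into it within a common time, then the new closed loop is globally FxTS.*

See Appendix A.6 for the proof. For odd $n$, the theorem applies after appending one state $\dot z=u_0$ with the feedback $u_0=-z-z^3$.

## 4. Applications to Neural ODEs

**Implicit targets.** In FxTS-Net the target $h^*$ is defined by a minimization problem. It need not be known in advance. Let $\mathcal L$ be $C^3$ and strongly convex, possibly depending on the input features, and consider
$$\dot h(t)=\nabla^2\mathcal L(h(t))^{-1}\,\mathcal N_T\big(\nabla\mathcal L\circ h_t\big).$$
The gradient $\nabla\mathcal L(h(t))$ solves the equation of Corollary 3.1. Since $\nabla\mathcal L$ is a diffeomorphism, $h(t)=\arg\min\mathcal L$ for all $t\ge T$, from any history. This is a locally Lipschitz counterpart of the fixed-time Newton flow of Garg and Panagou [25].

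**Trained classifiers.** Consider an autonomous $C^1$ Neural ODE in even dimension, whose classes are the basins of finitely many hyperbolic sinks. Apply Theorem 3.5 with $f(x,u)=u$ in disjoint neighbourhoods of the sinks. The modified system has exactly the same decision regions, and every classified input reaches its class equilibrium in finite time.

**The two terms of the FxTS condition.** Suppose that such a network has one sink $h^*$, and that $V=\frac12|h-h^*|^2$ satisfies only $\dot V\le-\alpha_1V^{1+1/\mu}$, everywhere. This half of (2) is compatible with local Lipschitz continuity, and it brings all states near $h^*$ in bounded time. Theorem 3.5 then gives global FxTS, and rescaling time gives any desired deadline. Memory thus replaces the term $\alpha_2V^{1-1/\mu}$, which a Lipschitz network cannot supply.

## 5. Conclusion

Fixed-time stability, Lipschitz continuity and time invariance are compatible once the dynamics have finite memory. For control systems they are compatible exactly when the linearization is controllable and observable.

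These are existence results, and we make no claim about training. Exact arrival requires exact weights, although (6) controls the effect of small errors. The nonlinear feedback of Section 3.4 is Lipschitz, but is not claimed to be a finite ReLU network. Two questions remain. The infimum of $Lr$ over FxTS equations lies between $1/e$ and $23$, and we do not know its value. We also do not know whether finitely many point delays suffice in odd dimension without an extra coordinate.

## Appendix A. Theoretical Proofs

### A.1. Proof of Proposition 2.1

We may take $L,r>0$. In parts 1 and 2 we may assume Lyapunov stability, so that small solutions stay small.

*Part 1.* Start from a small nonzero constant history. As long as $\|h_t\|<e|h(t)|$, we have $\frac{d}{dt}\ln|h|>-Le\ge-1/r$ almost everywhere. Suppose that $t_1$ is the first time at which $\|h_{t_1}\|=e|h(t_1)|$. Integration gives $h(t_1)\neq0$ and $|h(s)|<e|h(t_1)|$ for all $s\in[t_1-r,t_1]$, a contradiction. Thus $h$ never vanishes.

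*Part 2.* The characteristic determinant $D(s)$ of $\dot h=DF(0)h_t$ is entire of exponential type, and $D(s)/s^n\to1$ as $s\to+\infty$. If it had no zero, Hadamard's theorem would give $D(s)=e^{c_1s+c_2}$, which is impossible. Hence the time-$r$ map $S$ of the linear equation has a nonzero eigenvalue. It is compact by the Arzelà–Ascoli theorem.

Split the spectrum of $S$ by a circle inside that eigenvalue. This gives an invariant decomposition $\mathcal C_r=X_+\oplus X_-$ with $X_+\ne0$. In equivalent norms,
$$\|S\varphi_+\|\ge\rho_+\|\varphi_+\|,\qquad \|S\varphi_-\|\le\rho_-\|\varphi_-\|,\qquad \rho_+>\rho_->0.$$
By Gronwall's inequality, the time-$r$ map of (1) is $S\varphi+o(\|\varphi\|)$. Near $0$ it therefore preserves the set $\{\varphi\ne0:\|\varphi_-\|\le\|\varphi_+\|\}$. Small solutions starting in this set are not eventually zero.

*Part 3.* Inequality (2) forces $V=0$ by time $\mu V(\varphi)^{1/\mu}/\alpha_2$, which tends to $0$ with $\varphi$. However, for a small constant history $p\ne0$, we have $|h(t)-p|\le(e^{Lt}-1)|p|<|p|$ for all $t<(\ln2)/L$. ∎

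### A.2. Proof of Theorem 3.1

We prove both parts together. In part 1, let $m$ be Lebesgue measure. In part 2, let $m$ be $\Delta$ times counting measure on $\Delta\mathbb Z$, and set $h(j\Delta)=h^j$. Between grid points, put $h(j\Delta+s)=R_s(h^j+\Delta(0,g^j)^\top)$ for $0<s\le\Delta$.

**Step 1: Free extrapolation.** Define
$$E(s,t)=w(s)\cos(t-s)+v(s)\sin(t-s).$$
This is the value that $w(t)$ would have if $g$ were switched off at time $s$. In both cases,
$$E(s',t)-E(s,t)=\int_{[s,s')}g(\sigma)\sin(t-\sigma)\,dm(\sigma),\qquad 0\le s\le s'. \tag{A.1}$$
Since $g\ge0$, the function $E(\cdot,t)$ is nondecreasing on $[t-\pi,t]\cap[0,\infty)$. With $\kappa=1/(a\sin a)$ and $4a=\pi/2$, formula (4) becomes
$$g(t)=\kappa\big[\min\{-E(t-2a,t+a),\ E(t-6a,t-a)\}\big]_+. \tag{A.2}$$

Put $b_\tau(s)=\kappa\sin\big([a-|s-\tau|]_+\big)$. We claim that, for all real $t$ and $\tau$,
$$\int b_\tau(s)\sin(t-s)\,dm(s)=\sin(t-\tau). \tag{A.3}$$
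If $\tau\in\operatorname{supp}m$, symmetry reduces this to $\int b_\tau(s)\cos(s-\tau)\,dm(s)=1$. That identity follows from
$$2\sin(a-s)\cos s=\sin a+\sin(a-2s).$$
Indeed, the last term is odd about $a/2$, so both its integral and its trapezoidal sum over $[0,a]$ vanish. If $\tau$ ranges between two adjacent grid points, both sides of (A.3) are linear combinations of $\cos\tau$ and $\sin\tau$. They agree at the endpoints, and $\Delta<\pi$, so they agree throughout.

Call $t\ge6a$ *active* if $t\in\operatorname{supp}m$ and $g(t)>0$. Call $\tau$ a *downward zero* of a sinusoid if the sinusoid equals $c\sin(\tau-\cdot)$ with $c>0$.

**Step 2: Two active times differ by less than $2a$ or by more than $4a$.** If $t$ is active, then (A.2) and monotonicity give
$$E(s,t+a)<0<E(s,t-a)\qquad\text{for all }s\in[t-6a,t-2a].$$
Each of these sinusoids $E(s,\cdot)$ thus has a downward zero in $(t-a,t+a)$.

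Suppose that $t<t'\le t+4a$ are both active. The choice $s=t-2a$ is allowed for both. The two downward zeros belong to the same sinusoid and differ by less than $6a<2\pi$, so they coincide. Hence $t'-t<2a$.

**Step 3: Waiting.** Suppose that $s\ge8a$ and that $[s-2a,s)$ contains no active time. If there are active times $\ge s$, let $t_2$ be their infimum. Every active $t\in[t_2,t_2+2a]$ has $E(t-2a,\cdot)=E(s,\cdot)$, and so is at distance less than $a$ from a downward zero of $E(s,\cdot)$. This gives two alternatives.

- If $h(s)=0$, there is no further active time, and $h=0$ on $[s,\infty)$.
- Otherwise there is no active time in $[s,\tau-a)$, where $\tau$ is the first downward zero of $E(s,\cdot)$ larger than $s-a$.

**Step 4: The effect of a pulse.** Let $t_1\ge10a$ be active, and let $I$ be the set of active times in $[t_1-4a,t_1+4a]$. By Step 2, the points of $I$ are within $2a$ of $t_1$. They are then within $4a$ of each other, and hence within $2a$ of each other.

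With $t_0=\inf I$, the sinusoid $E(s,\cdot)$ is the same for all $s\in[t_1-4a,t_0]$. This interval contains $t-2a$ for each $t\in I$. The sinusoid therefore equals $c\sin(\tau-\cdot)$, with $c>0$ and $I\subset(\tau-a,\tau+a)$. Since $|\tau-t_1|<a$, all active times in $[\tau-3a,\tau+3a]$ belong to $I$.

For $|t-\tau|\le a$, it follows that
$$-E(t-2a,t+a)=c\sin(a+t-\tau),$$
$$E(t-6a,t-a)\le E(t-2a,t-a)=c\sin(a-t+\tau).$$
Thus $g\le c\,b_\tau$ on this interval. By (A.1) and (A.3),
$$E(\tau+a,t)=\int_{(\tau-a,\tau+a)}\big(c\,b_\tau(s)-g(s)\big)\sin(s-t)\,dm(s). \tag{A.4}$$
The weight in (A.4) is nonnegative. If it vanishes $m$-almost everywhere, then $h(\tau+a)=0$, and Step 3 with $s=\tau+3a$ gives $h=0$ on $[\tau+a,\infty)$.

Otherwise (A.4) is positive at $t=\tau-a$ and negative at $t=\tau+a$. It then has a downward zero $\tau'$ with $|\tau'-\tau|<a$. By Step 3, there is no active time in $[\tau+a,\tau'+2\pi-a)$.

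**Step 5: A complete pulse.** Suppose that $\tau\ge13a$, that $[\tau-7a,\tau-a)$ contains no active time, and that $E(\tau-a,\cdot)=c\sin(\tau-\cdot)$ with $c>0$. Then (A.2) gives $g=c\,b_\tau$ on $[\tau-a,\tau+a]$. This interval contains an active time, and Step 4 gives $h=0$ on $[\tau+a,\infty)$.

**Step 6: Conclusion.** Recall that $2\pi=16a$. If $[10a,16a]$ contains an active time, apply Step 4 to it. Either the solution vanishes from time $\tau+a<18a$, or Step 5 applies at $\tau'+2\pi<34a$.

Suppose instead that $[10a,16a]$ contains no active time. By Step 3 we may assume $h(16a)\ne0$. Let $\tau\in(15a,31a]$ be a downward zero of $E(16a,\cdot)$. If $\tau<17a$, then (A.2) would make $16a$ active. Thus $\tau\ge17a$, and Steps 3 and 5 apply.

In all cases $h(t)=0$ for $t\ge36a=9\pi/2$. ∎

### A.3. Proofs of Theorem 3.2 and Corollary 3.1

The right-hand side in Theorem 3.2 is globally Lipschitz, odd and positively homogeneous. It vanishes whenever $h$ has a zero in $[t-11,t-1]$.

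**Step 1: Every solution has a zero in $[0,21]$.** Otherwise, by symmetry, assume that $h>0$ there. Then $h$ is nonincreasing on $[1,21]$, and
$$\dot h(t)=-\min\{h(t-1),H(h_t)\},\qquad 12\le t\le21.$$
If $H(h_t)\ge h(t-1)$ throughout $[20,21]$, then $\dot h\le-h(20)$ there, and so $h(21)\le0$. Hence $H(h_t)<h(t-1)$ for some $t\in[20,21]$. With $b=h(t-7)$, this gives $h(t-10)-b<b/4$.

For $s\in[t-8,t-7]$, we then have $h(s-1)\ge b$, $h(s-7)\ge b$ and $h(s-2)<5b/4$. Therefore $\dot h(s)\le-b/4$. It follows that $h(t-10)-b\ge b/4$, a contradiction.

**Step 2: The motion after a zero.** Let $h(t_0)=0$ with $t_0\in[0,21]$, and put $t_1=t_0+11$. Then $h$ is constant on $[t_0+1,t_1]$. If the constant is $0$, the solution stays zero. Otherwise normalize it to $4$. For $t\in[t_1,t_1+7]$,
$$H(h_t)=[\min\{1,q(t)\}]_+,\qquad q(t)=\tfrac12\big(3h(t-1)-h(t-2)\big).$$
Thus $-1\le\dot h\le0$ on $[t_1,t_1+1]$, and $\tau:=t_1+1+h(t_1+1)$ lies in $[t_1+4,t_1+5]$. We claim that
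$$h(t)=\begin{cases}\tau-t,& t_1+1\le t\le\tau-\frac12,\\ \frac12\big(\tau+\frac12-t\big)^2,& |t-\tau|\le\frac12,\\ 0,& t\ge\tau+\frac12.\end{cases}$$
By uniqueness, it suffices to check that this continuation solves the equation. It is nonnegative and nonincreasing, so $q(t)\le h(t-1)$. On $[t_1+1,\tau+\frac32]$ the equation therefore reads $\dot h=-[\min\{1,q\}]_+$.

- For $t\le\tau-\frac12$, we have $h(t-1)\ge\frac32$ and $h(t-2)-h(t-1)\le1$, so $q\ge1$.
- For $|t-\tau|\le\frac12$, we have $q=\tau+\frac12-t\in[0,1]$.
- For $t=\tau+\frac12+s$ with $0\le s\le1$, we have $q=-s+\frac34s^2\le0$.

For later times $h(t-1)=0$, so the right-hand side vanishes. This proves the claim, and $\tau+\frac12<38$. ∎

For Corollary 3.1, take $\lfloor n/2\rfloor$ copies of (3)–(4), and one copy of the scalar equation if $n$ is odd. Rescale time in each so that its settling bound is $T$. The memories become $T/6$ and $11T/38$, and the Lipschitz constant is at most $\Lambda/T$ with $\Lambda$ absolute.

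To prove (6), compare $h-h^*$ with the unperturbed solution that has the same history at time $t-T$. That solution vanishes at time $t$, so Gronwall's inequality gives
$$|h(t)-h^*|\le e^{\Lambda}\int_{t-T}^t\Big(|d(s)|+\frac{\Lambda}{T}\|\nu_s\|\Big)\,ds. \qquad ∎$$

### A.4. Proof of Theorem 3.3

Put $\ell=T/4$ and $\mathcal N=\mathcal N_\ell$. For a kernel $M$ on $[0,\ell]$, write $(M*v)(t)=\int_0^\ell M(s)v(t-s)\,ds$. The controllability Gramian gives a continuous $M$ with $\int_0^\ell e^{-As}BM(s)\,ds=I$. Set
$$Q(s)=e^{As}\Big(I-\int_0^se^{-A\sigma}BM(\sigma)\,d\sigma\Big).$$
Then $Q(0)=I$, $Q(\ell)=0$ and $Q'=AQ-BM$. By observability, $W=\int_0^\ell e^{-A^\top s}C^\top Ce^{-As}\,ds$ is invertible.

The controller has state $z\in\mathbb R^n$, and is defined successively by
$$v(t)=\mathcal N(z_t)-Az(t),\qquad u=M*v,$$
$$\hat x(t)=W^{-1}\int_0^\ell e^{-A^\top s}C^\top\Big(y(t-s)+C\int_0^se^{A(\sigma-s)}Bu(t-\sigma)\,d\sigma\Big)ds,$$
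$$\xi=z-\hat x-Q*v,\qquad \dot z(t)=\mathcal N(z_t)+\mathcal N(\xi_t)-A\xi(t).$$
Both $u(t)$ and $\dot z(t)$ are explicit, globally Lipschitz functionals of $(y,z)$ on $[t-4\ell,t]$.

By variation of constants, $\hat x(t)=x(t)$ for $t\ge\ell$. The Artstein variable $p=x+Q*v$ satisfies $\dot p=Ap+v$. For $t\ge\ell$, we thus have $\xi=z-p$ and
$$\dot\xi=\mathcal N(z_t)+\mathcal N(\xi_t)-Az-v=\mathcal N(\xi_t).$$
Hence $\xi=0$ for $t\ge2\ell$. From then on $\dot z=\mathcal N(z_t)$, so $z=v=0$ for $t\ge3\ell$. Finally, $x=z-\xi-Q*v=0$ for $t\ge4\ell$. ∎

### A.5. Proof of Theorem 3.4

Norms are Euclidean from now on. The following lemma treats plants whose free motion oscillates.

**Lemma A.1.** *Let (7) have dimension $2d$ and a controllable and observable linearization. Suppose that, for some $P>0$, the eigenvalues of $A$ are $-1\pm2\pi ij/P$ with $d<j\le2d$. Let $V(x)=x^\top Qx$, where $A^\top Q+QA=-I$.*

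*For every sufficiently small $\ell>0$ there is $\rho_0>0$ with the following property. For all $\rho\in(0,\rho_0]$ and $\epsilon>0$, there is a globally Lipschitz $U$ on $\mathcal C_{7\ell}$, with $U(0)=0$ and $|U|\le\epsilon$, such that under $u=U(y_t)$:*

*(a) the set $\mathcal E=\{V\le\rho\}$ is forward invariant, and all solutions with $x(0)\in\mathcal E$ vanish after a common time, whatever their earlier history;*

*(b) solutions with small initial history vanish for $t\ge10\ell+2P$.*

*Proof.* Let $\Phi_t$ be the local flow of $f(\cdot,0)$.

**Step 1: A cross-section.** The eigenvalues of $A$ are simple, so there is a unit vector $c$ with $(A,c^\top)$ observable. For $p\ne0$, the function $e^tc^\top e^{At}p$ is a nonzero $P$-periodic trigonometric polynomial with harmonics in $\{d+1,\dots,2d\}$.

This function changes sign at least $2d+2$ times per period (the Sturm–Hurwitz theorem). Otherwise some trigonometric polynomial of degree at most $d$ would have the same sign changes, contradicting orthogonality. It also has at most $4d$ zeros per period, counted with multiplicity. It therefore has a simple zero in every period. Put
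$$\sigma(p)=\frac{|c^\top Ap|}{|p|},\qquad \Sigma_\gamma=\{p\ne0:\ c^\top p=0,\ \sigma(p)>\gamma\}.$$
A sign change persists under small perturbations. Continuous dependence and compactness of the unit sphere thus give $\gamma,\epsilon_0>0$ with the following property.

**(C1)** Every absolutely continuous curve $q$ on the unit sphere with $|\dot q-Aq+(q^\top Aq)q|\le\epsilon_0$ meets $\Sigma_{3\gamma}$ in each open time interval of length $2P$.

Next, $\frac d{dt}c^\top\Phi_t(p)=c^\top Ap+O(|t||p|)+o(|p|)$ as $p\to0$. Hence, for sufficiently small $\ell$:

**(C2)** For small $p\in\Sigma_\gamma$ and $|t|\le7\ell$, we have $|c^\top\Phi_t(p)|\ge\gamma|t||p|/2$ and $|p|/2\le|\Phi_t(p)|\le2|p|$.

Fix such an $\ell$.

**Step 2: Three local maps.**

*Reading the state.* The observability Gramian gives a bounded linear map $\Lambda$ on $\mathcal C_\ell$ with $\Lambda(Ce^{A\cdot}p)=p$. The $C^1$ map $p\mapsto\Lambda(\psi(\Phi_\cdot(p)))$ has derivative $I$ at $0$. Let $\Psi$ be its local inverse, and put $\xi(\varphi)=\Psi(\Lambda\varphi(\cdot-\ell))$ wherever this is defined. If $u=0$ on $[t-2\ell,t-\ell]\subset[0,\infty)$ and $x$ is small there, then $\xi(y_t)=x(t-\ell)$. There is also $C_0$ such that, for small $p,p'$,
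$$|p-p'|\le C_0\max_{-\ell\le\theta\le0}|\psi(\Phi_\theta(p))-\psi(\Phi_\theta(p'))|. \tag{A.5}$$

*Reading the time.* By (C2) and transversality, $(s,p)\mapsto\xi=\Phi_s(p)$, for $0<s<\ell$ and small $p\in\Sigma_\gamma$, is a $C^1$ diffeomorphism onto an open set. Differentiating $c^\top\Phi_{-s}(\xi)=0$ and $p=\Phi_{-s}(\xi)$ gives
$$|D_\xi s|=O(1/|p|),\qquad |D_\xi p|=O(1). \tag{A.6}$$

*Steering.* A weighted controllability Gramian gives a smooth $M$, supported in $(\ell/4,3\ell/4)$, with $\int_0^\ell e^{A(\ell-s)}BM(s)\,ds=I$. The implicit function theorem then gives a $C^1$ map $\eta$ near $(0,0)$ such that the input $M(s)\eta(p,q)$, $0\le s\le\ell$, steers $\Phi_\ell(p)$ to $\Phi_{2\ell}(q)$. By uniqueness, $\eta(p,p)=0$.

Choose $\rho_0$ so that all these local statements hold on $\{V\le\rho_0\}$. Require also that $|f(x,0)-Ax|\le\epsilon_0|x|$ and $DV(x)f(x,0)\le-|x|^2/2$ on this set.

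**Step 3: The feedback.** Put
$$\zeta=\min\Big\{\frac1{2C_0},\ \frac{\gamma\ell}{48C_0}\Big\}.$$
Let $\omega:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-4\ell,0]$, and zero outside $(-5\ell,\ell)$. Let $\delta>0$ be small. On the open set of histories with $\xi=\xi(\varphi)=\Phi_s(p)$, where $0<s<\ell$, $p\in\Sigma_\gamma$ and $|p|<3\delta$, define
$$D(\varphi)=\max_{-7\ell\le\theta\le0}\min\Big\{\omega(\theta+\ell+s),\ \frac{|\varphi(\theta)-\psi(\Phi_{\theta+\ell}(\xi))|}{\zeta|p|}\Big\},$$
$$\lambda=\Big[\min\Big\{1-D(\varphi),\ \frac{\sigma(p)}\gamma-2,\ 2-\frac{|p|}\delta\Big\}\Big]_+,\qquad U(\varphi)=M(s)\,\eta\big(p,(1-\lambda)p\big).$$
Elsewhere put $U=0$. Here $D$ measures how far the history is from a free motion, and $\lambda\in[0,1]$ is the strength of the pulse.

We check that $U$ is globally Lipschitz. The quotient in $D$ may be truncated at $1$ without changing $D$. By (A.6), the local Lipschitz constants of $s$, $D$ and $\lambda$ are then $O(1/|p|)$, and that of $p$ is $O(1)$. Since $|\eta(p,(1-\lambda)p)|=O(|p|)$, the local Lipschitz constant of $U$ is uniformly bounded on the open set above.

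If $U\ne0$, then $s\in[\ell/4,3\ell/4]$, $\sigma(p)\ge2\gamma$ and $|p|\le2\delta$. A limit of such histories either lies in the open set or has $\xi=0$. Since $|U|=O(|\xi|)$, the map $U$ is continuous everywhere. Restricting to line segments shows that it is globally Lipschitz.

Finally, $|U|=O(\delta)$. Choose $\delta$ so small that $|U|\le\epsilon$ and that $\dot V<0$ on $\partial\mathcal E$ for all values of $U$. Then $\mathcal E$ is forward invariant.

**Step 4: Pulses are isolated and act radially.** Fix a solution with $x(0)\in\mathcal E$. Call $t\ge0$ *active* if $y_t$ gives $s\in(\ell/4,3\ell/4)$ and $\lambda>0$. In that case, call $\tau=t-\ell-s$ its *mark*. At all other times $u=0$. Note that
$$D(y_t)=\max_{-5\ell\le\theta\le\ell}\min\Big\{\omega(\theta),\ \frac{|y(\tau+\theta)-\psi(\Phi_\theta(p))|}{\zeta|p|}\Big\}. \tag{A.7}$$
Thus $\lambda$ depends on $t$ only through $\tau$ and $p$.

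Let $\tau\le\tau'\le\tau+3\ell$ be marks, with points $p$ and $p'$. Both have $D<1$, and both weights in (A.7) equal $1$ on the time interval $[\tau-\ell,\tau]$. By (A.5),
$$|p-\Phi_{\tau-\tau'}(p')|\le C_0\zeta\,(|p|+|p'|).$$
Since $C_0\zeta\le1/2$, this gives $|p|\le5|p'|$. Since $c^\top p=0$, (C2) then gives $\gamma(\tau'-\tau)/2\le6C_0\zeta$, so $\tau'-\tau\le\ell/4$. Hence two marks differ by at most $\ell/4$ or by more than $3\ell$.

Now let $\tau\ge\ell$ be a mark. Active times whose marks are within $\ell/4$ of $\tau$ lie in $(\tau+\ell,\tau+2\ell)$. All other active times lie outside $[\tau-\ell,\tau+4\ell]$. Therefore $u=0$ on $[\tau-\ell,\tau+\ell]$.

It follows that $\xi(y_t)=x(t-\ell)$ for $t\in(\tau+\ell,\tau+2\ell)$, and that $x(\tau+s)=\Phi_s(p)$ for $|s|\le\ell$. All these times $t$ thus give the same $\tau$, $p$ and $\lambda$. By the definition of $\eta$,
$$x(\tau)=p,\qquad x(\tau+2\ell)=\Phi_{2\ell}\big((1-\lambda)p\big). \tag{A.8}$$
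In particular, distinct marks in $[\ell,\infty)$ are more than $3\ell$ apart.

**Step 5: A complete pulse occurs.** For $t\ge3\ell$, define $\bar x(t)=\Phi_{t-\tau}((1-\lambda)p)$ if $t\in[\tau,\tau+2\ell]$ for a mark $\tau\ge\ell$. Put $\bar x(t)=x(t)$ otherwise. Active times with marks below $\ell$ precede $3\ell$. By (A.8), $\bar x$ therefore follows the free flow in $\mathcal E$, except that it is multiplied by $1-\lambda$ at each mark.

Consequently $V(\bar x)$ decays exponentially. There is thus $t_1\ge8\ell$, independent of the solution, such that $|\bar x|\le\delta$ on $[t_1,\infty)$. For small initial histories, Gronwall's inequality on $[0,3\ell]$ allows $t_1=8\ell$.

Suppose that $\bar x(t_1+2P)\ne0$. The direction $\bar x/|\bar x|$ is continuous across marks, so (C1) applies to it. It lies in $\Sigma_{3\gamma}$ at some time $t_*\in(t_1,t_1+2P)$. There is no mark in $(t_*-7\ell,t_*)$, because (C2), applied at the last such mark, would give $c^\top\bar x(t_*-)\ne0$.

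Hence $u=0$ on $[t_*-5\ell,t_*+\ell]$. The point $p=x(t_*)=\bar x(t_*-)$ lies in $\Sigma_{3\gamma}$ and satisfies $|p|\le\delta$. At $t=t_*+3\ell/2$, formula (A.7) gives $D=0$, and so $\lambda=1$. Thus $t_*$ is a mark and $\bar x(t_*)=0$, a contradiction.

We conclude that $\bar x=0$ from time $t_1+2P$. There is no later mark, since a mark $\tau$ requires $\bar x(\tau-)\ne0$. Hence $x=0$ from time $t_1+2P+2\ell$. This proves (a) and (b). ∎

We now prove Theorem 3.4. Clearly 2 implies 3.

**1 implies 2.** If $n$ is odd, append a measured integrator $\dot z_0=u_0$, regarded as part of the controller. We may thus assume that $n$ is even. Put $P=T/4$. By pole placement, choose real $K$ and $J$ so that $A+BK$ and $A-JC$ each have half of the $n$ conjugate pairs $-1\pm2\pi ij/P$, $n<j\le2n$. Consider
$$\dot x=f(x,Kz+u_1),\qquad \dot z=(A+BK)z+J(y-Cz)+u_2,$$
with input $(u_1,u_2)$ and output $(y,z)$.

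By the separation principle, its linearization has the spectrum required in Lemma A.1. This linearization is obtained by static output feedback from $(A,B,C)$ together with $n$ actuated and measured integrators. It is therefore controllable and observable. Apply Lemma A.1(b) with $7\ell\le r$ and $10\ell\le T/2$.

**3 implies 1.** For initial histories of size $O(\epsilon)$, Gronwall's inequality gives $x,z,u=O(\epsilon)$ on $[0,T]$.

If $(A,B)$ is not controllable, choose $q\ne0$ with $q^\top e^{At}B\equiv0$, and $p$ with $q^\top e^{AT}p\ne0$. Starting from $x(0)=\epsilon p$, variation of constants gives
$$q^\top x(T)=\epsilon\,q^\top e^{AT}p+o(\epsilon)\ne0.$$

If $(A,C)$ is not observable, choose $p\ne0$ with $Ce^{At}p\equiv0$. The function $(\epsilon e^{At}p,0)$ has output $o(\epsilon)$ on $[-r,T]$. It therefore satisfies the closed-loop equation up to an error $o(\epsilon)$. By Gronwall's inequality, the solution with the same initial history has $x(T)=\epsilon e^{AT}p+o(\epsilon)\ne0$.

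Both cases contradict 3. ∎

### A.6. Proof of Theorem 3.5

**Step 1: Changing the gain near the origin.** Let $K_0=Dk(0)$, and choose $K_1$ so that $A+BK_1$ has the spectrum of Lemma A.1. The stabilizing gains are the matrices $YX^{-1}$, where $(X,Y)$ ranges over the convex set
$$X\succ0,\qquad AX+XA^\top+BY+Y^\top B^\top\prec0.$$
There are therefore smooth paths $K(\theta)$ from $K_0$ to $K_1$ and $S(\theta)\succ0$, constant for $\theta\le0$ and for $\theta\ge1$, with
$$(A+BK)^\top S+S(A+BK)\preceq-I.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For small $\varepsilon>0$, put $\theta(x)=\varepsilon\ln(\varepsilon/|x|)$ and
$$k_1(x)=K(\theta(x))x+\big(1-\chi(\theta(x))\big)\big(k(x)-K_0x\big),\qquad W(x)=x^\top S(\theta(x))x.$$
Then $k_1$ is $C^1$, equals $k$ for $|x|\ge\varepsilon$, and equals $K_1x$ near $0$. Since $|\nabla\theta|=\varepsilon/|x|$, along $\dot x=f(x,k_1(x))$ we have
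$$\dot W\le-|x|^2+O(\varepsilon)|x|^2+o(|x|^2),$$
where the last term is uniform in $\varepsilon$. Thus, for small $\varepsilon$, $\dot W\le-|x|^2/2$ on a ball that does not depend on $\varepsilon$.

Inside this ball and $\mathcal O\cap\mathcal B$, choose an ellipsoid $\mathcal O'=\{x^\top S(0)x\le\rho'\}$ on whose boundary $f(x,k(x))$ points inward. Take $\varepsilon$ so small that $\{|x|\le\varepsilon\}$ lies in its interior. Then $\mathcal O'$ is forward invariant under $k_1$, and all solutions in it converge to $0$ uniformly.

**Step 2: Adding the pulses.** Apply Lemma A.1 to $\dot x=f(x,k_1(x)+u)$, $y=x$, with $7\ell\le r$. Choose $\rho$ so small that $\{V\le2\rho\}$ lies in the interior of $\mathcal O'$, and that $\dot V\le-|x|^2/2$ there when $u=0$. Choose the bound $\epsilon$ on $U$ so small that $\dot V$ is uniformly negative on $\{\rho\le V\le2\rho\}$ for all $|u|\le\epsilon$. Set
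$$\tilde k(\varphi)=k_1(\varphi(0))+\chi\big(2-V(\varphi(0))/\rho\big)\,U(\varphi).$$

This feedback is locally Lipschitz and agrees with $k$ outside $\mathcal O'$. A solution in $\mathcal O'$ reaches $\{V\le2\rho\}$, and then $\mathcal E$, within a uniformly bounded time. On $\mathcal E$ the cutoff equals $1$, so Lemma A.1(a) gives the bound $T'$, and Lemma A.1(b) gives Lyapunov stability. Finally, the original solution from $x(0)$ enters $\mathcal O'$ exactly when $x(0)\in\mathcal B$, which gives the remaining assertions. ∎
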